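\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\epsilon}
\newcommand{\V}{\mathfrak{V}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\T}{\hat{\mathcal{T}}}
\renewcommand{\qedsymbol}{$\mathcal{QED}$}

\begin{document}

\title{The Bootstrapped Max-Correlation White Noise Test:\\
All Lags, and an Exact Condition on the Block Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the lag lengths and block sizes for which the
max-correlation white noise test of Hill and Motegi (2020) is valid. Their
theorem gives validity along some unspecified sequence of maximum lags $\Ln$, of
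order at most $\sqrt n/\ln n$. We allow every $\Ln\to\infty$, up to and including
$n-1$. The errors satisfy their conditions: slightly more than four moments, and
near epoch dependence of size $1/2$ on a base with polynomial strong mixing
coefficients. Residuals are covered under one added condition on the gradient of
the filter. With block size $b_n$, the dependent wild bootstrap test has
asymptotically exact size if and only if $b_n(\ln\Ln)^2/n\to0$. The one exception
is Rademacher multipliers, for which the condition is $b_n\ln(\Ln)/n\to0$. We
find the limit law of the p-value when the condition fails, and show that the
test is consistent in all cases.
\end{abstract}

\section{Introduction}

We show that the bootstrapped max-correlation test of \citet{HM} may be run on
all available lags, and we characterize the block sizes that give it the correct
size. Their model is
\[
y_t=f(x_{t-1},\phi_0)+\e_t\sigma_t(\theta_0),\qquad E[\e_t]=0,
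\]
where $\phi_0$ is a subvector of the finite dimensional parameter $\theta_0$. An
observed series $y_t=\e_t$ is a special case. The hypotheses are
\[
H_0:E[\e_t\e_{t-h}]=0\text{ for all }h\ge1,\qquad
H_1:E[\e_t\e_{t-h}]\ne0\text{ for some }h\ge1 .
\]
Write $\e_t(\theta)\equiv\{y_t-f(x_{t-1},\phi)\}/\sigma_t(\theta)$, and let
$\hat\e_t\equiv\e_t(\hat\theta_n)$ for an estimator $\hat\theta_n$. The test
statistic is
\[
\T_n\equiv\sqrt n\max_{1\le h\le\Ln}|\hat\rho_n(h)|,\qquad
\hat\rho_n(h)\equiv\frac{\hat\gamma_n(h)}{\hat\gamma_n(0)},\qquad
\hat\gamma_n(h)\equiv\frac1n\sum_{t=h+1}^n\hat\e_t\hat\e_{t-h},
\]
and its p-value is computed by the dependent wild bootstrap of \citet{Shao}.

The main result of \citet[Theorem 2.5]{HM} is that the test has correct
asymptotic size, and is consistent, for \emph{some} $\Ln\to\infty$. The sequence
comes from a diagonal argument applied to finite dimensional limits, so one cannot
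tell whether a given choice qualifies. The theorem also states a requirement that
is at best $\Ln=O(\sqrt n/\ln n)$. Since the test is designed to find correlation
at remote lags, the admissible range of lags is a central question.

Explicit ranges are known in other settings. Extending \citet{Jirak}, \citet{XW}
obtain a Gumbel limit for $\Ln=O(n^\eta)$ with $\eta<1$. Their data are an
observed causal function of iid innovations with polynomially decaying physical
dependence measures. In the preprint version they remark that their method does
not appear to yield a limit law over all $n-1$ lags. \citet{BKM} calibrate the
maximum by an autoregressive sieve bootstrap. \citet{ZPP} validate a wild
bootstrap for lagged products without strict stationarity. They also work with
physical dependence, and the conditions in their preprint ask for eight moments
and a number of lags that is a small power of $n$. \citet{Hill} returns to the
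max-correlation of linear regression residuals with $o(n)$ lags, by way of
max-laws of large numbers. Those laws assume either physical dependence, or
geometric mixing with sub-exponential tails, and the bootstrap is not treated.

General Gaussian approximations for high dimensional time series, such as
\citet{ZW} and \citet{CCW}, are poorly suited to the problem. The vector
$[\e_t\e_{t-h}]_{h=1}^{\Ln}$ has memory of length $\Ln$ even when $\e_t$ is iid,
and here $\Ln$ may be of the order of $n$. Strong mixing adds a second difficulty.
It supplies no independent innovations, and it does not in general allow long
blocks to be coupled with independent copies.

Our main result, Theorem \ref{th:main}, replaces the existence statement by a
necessary and sufficient condition. Let $\Ln\to\infty$ be any sequence with
$\Ln\le n-1$, and let $b_n=o(n)$ be any block size. The test has asymptotically
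exact size if and only if
\[
\frac{b_n(\ln\Ln)^2}{n}\to0\quad\text{(non-Rademacher multipliers)},\qquad
\frac{b_n\ln\Ln}{n}\to0\quad\text{(Rademacher multipliers)}.
\]
Beyond these boundaries the test is conservative in the first case and
over-rejects in the second, by amounts that we compute. The usual choice
$b_n\asymp\sqrt n$ is therefore valid with all $n-1$ lags. The moment and memory
conditions on $\e_t$ are those that \citet{HM} use for the central limit theorem at
a single lag. For residuals we add one condition, Assumption \ref{as:plug}.c. We
treat the maximum, with or without bounded weights. The other transforms in their
paper, such as portmanteau sums, are not considered.

The proof has three parts. First, induction on the length of a block gives a moment
bound for the maximum over all lags shorter than the block. Induction of this kind
is classical for scalar sums \citep{Ibragimov}. Second, we cut the sample into a
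few very long blocks. A product $\e_t\e_{t-h}$ either lies inside one block, or is
linear in the current block with a coefficient known from the past. A covariance
inequality in Euclidean norm, of the type due to \citet{Dehling}, handles both
kinds at once, and Lindeberg's method with the smooth maximum of \citet{CCK} then
applies. Third, we condition on the multipliers, and use two independent bootstrap
draws as in \citet{Hoeffding} and \citet{BK}. The condition on $b_n$ comes from the
fluctuation of the sample variance of the multipliers. For other effects of the
multiplier law, with independent data, see \citet{DZ} and \citet{Koike}.

Section \ref{sec:test} states the assumptions and results, and Section
\ref{sec:concl} concludes. All proofs are in Appendix \ref{app}.

For vectors and matrices, $|\cdot|$ is the largest absolute entry and $|\cdot|_2$
is the Euclidean norm of the entries. We write $\|X\|_p\equiv(E|X|^p)^{1/p}$, and
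$I(\cdot)$ for an indicator. Intervals are sets of consecutive integers. The
constants $C<\infty$ and $\beta>0$ may change from line to line. They never depend
on $n$, on the lags, or on the particular weights.

\section{Max-Correlation Test over All Lags}\label{sec:test}

\subsection{Assumptions and Uniform Expansion}

Let $\{\upsilon_t\}$ be a base process, with $\V_s^t\equiv\sigma(\upsilon_i:s\le
i\le t)$ and $\V_t\equiv\V_{-\infty}^t$. Let $\alpha_m$ be the strong mixing
coefficient between $\V_0$ and $\V_m^\infty$. For a process $\{z_t\}$ put
$z_t^{(m)}\equiv E[z_t|\V_{t-m}^{t+m}]$. Near epoch dependence [NED] is measured by
the size of $z_t-z_t^{(m)}$. The base and the processes appearing in the
assumptions are taken to be jointly strictly stationary.

\begin{assumption}[errors]\label{as:dgp}
$E[\e_t]=0$, $E[\e_t^2]>0$ and $\|\e_t\|_r<\infty$ for some $r>4$. Further,
$\|\e_t-\e_t^{(m)}\|_4=O(m^{-\lambda_0})$ for some $\lambda_0>1/2$, and
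$\alpha_m=O(m^{-a})$ for some $a>r/(r-4)$.
\end{assumption}

\begin{remark}
These are the conditions in Assumption 1.b of \citet{HM}. No martingale property
and no representation by independent innovations is imposed. The statistics below
are scale invariant, so from now on $E[\e_t^2]=1$.
\end{remark}

Put $g_t(\theta)\equiv-(\partial/\partial\theta)\e_t(\theta)$ and $g_t\equiv
g_t(\theta_0)$. The bootstrap uses estimating equations $m_t(\theta)$ and a matrix
$\hat{\mathcal A}_n$. In \citet{HM} these come from a linear expansion
$\sqrt n(\hat\theta_n-\theta_0)=\mathcal An^{-1/2}\sum_tm_t(\theta_0)+o_p(1)$. The
next assumption is void for an observed series.

\begin{assumption}[filter]\label{as:plug}
Let $\mathcal N$ be a ball centered at $\theta_0$.

\noindent a. On $\mathcal N$, $\sigma_t^2(\theta)$ is bounded below by a positive
constant, and $f(x_{t-1},\phi)$ and $\ln\sigma_t^2(\theta)$ are twice continuously
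differentiable. The suprema over $\mathcal N$ of the norms of their first and
second derivatives have finite fourth moments.

\noindent b. $\hat\theta_n-\theta_0=O_p(n^{-1/2})$ and $\hat{\mathcal A}_n=O_p(1)$.
The map $m_t(\theta)$ is continuously differentiable, with
$E\sup_{\mathcal N}|(\partial/\partial\theta)m_t(\theta)|<\infty$. The process
$m_t\equiv m_t(\theta_0)$ has mean zero, $\|m_t\|_{r/2}<\infty$, and
$\|m_t-m_t^{(k)}\|_2=O(k^{-\lambda_1})$ for some $\lambda_1>1/2$.

\noindent c. $\|g_t-g_t^{(k)}\|_1=O(k^{-\iota})$ for some $\iota>0$.
\end{assumption}

\begin{remark}
Parts (a) and (b) are weaker forms of conditions in \citet{HM}, and their
nondegeneracy condition 2.d is not needed. Part (c) is an addition. They require
only ergodicity of the gradient, which provides no rate in the law of large
numbers. Any positive $\iota$ will do. The condition is trivial for a mean filter.
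It follows from Assumption \ref{as:dgp} for a causal autoregression, where the
nonconstant entries of $g_t$ are linear filters of $\e_t$ with geometric
coefficients.
\end{remark}

The effect of estimation dies out with the lag, uniformly over the whole range.
Define $S_n(h)\equiv n^{-1/2}\sum_{t=h+1}^n\e_t\e_{t-h}$.

\begin{lemma}\label{lm:exp}
Under Assumptions \ref{as:dgp} and \ref{as:plug} there is $\beta>0$ such that
$\hat\gamma_n(0)=1+O_p(n^{-\beta})$ and
$\max_{1\le h<n}h^\beta|\sqrt n\hat\gamma_n(h)-S_n(h)|=O_p(1)$.
\end{lemma}

\subsection{Gaussian Approximation}

One approximation for weighted sums will serve for both the statistic and its
bootstrap version. Let $2\le H\le L\le n-1$ be integers. Take a finite family of
indices $j$ with lags $h_j\in[H,L]$, each lag occurring at most twice. Take
non-random weights $w_{tj}$, $1\le t\le n$, such that for some numbers $W_t$ and a
fixed $C_0$,
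\begin{equation}\label{weights}
w_{tj}=0\text{ for }t\le h_j,\qquad|w_{tj}|\le W_t,\qquad
\frac1n\sum_{t=1}^nW_t^4\le C_0 .
\end{equation}
Put $S_j\equiv n^{-1/2}\sum_tw_{tj}\e_t\e_{t-h_j}$. Let $[Z_j]$ be a zero mean
Gaussian vector with
\[
E[Z_jZ_k]=I(h_j=h_k)\,\frac1n\sum_{t=1}^nw_{tj}w_{tk}.
\]

\begin{lemma}\label{lm:gauss}
Let Assumption \ref{as:dgp} and $H_0$ hold. There are $C<\infty$ and $\beta>0$ such
that, for all real $u_j$ and all $\delta\in(0,1]$,
\[
P\left(|S_j|\le u_j\ \forall j\right)\le
P\left(|Z_j|\le u_j+\delta\ \forall j\right)+C\delta^{-3}(\ln L)^4H^{-\beta}.
\]
The same inequality holds with $S$ and $Z$ interchanged.
\end{lemma}

Let $\mathcal G$ have the Gumbel distribution function $F_0(x)\equiv\exp(-e^{-x})$,
and define
\[
d_n\equiv\ln\Big(\sum_{h=1}^{\Ln}\Ln^{-h/n}\Big)-\frac12\ln(\pi\ln\Ln).
\]

\begin{theorem}\label{th:gumbel}
Let Assumptions \ref{as:dgp} and \ref{as:plug} and $H_0$ hold. For every sequence
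$\Ln\to\infty$ with $\Ln\le n-1$, we have $\T_n^2/2-d_n\overset d\to\mathcal G$.
\end{theorem}

\begin{remark}
The sum in $d_n$ is an effective number of lags, which accounts for the variance
factor $1-h/n$. It is asymptotic to $\Ln$ if $\Ln=o(n/\ln n)$, which gives the
familiar centering. It is asymptotic to $n/\ln n$ if $\Ln=n-1$.
\end{remark}

\subsection{Dependent Wild Bootstrap}

We use the procedure of \citet{HM}. Let $\xi_1,\xi_2,\dots$ be iid and independent
of the data, with $E[\xi_s]=0$, $E[\xi_s^2]=1$ and $E[\xi_s^4]<\infty$. For a block
size $b_n$, set $\varphi_t\equiv\xi_{\lceil t/b_n\rceil}$. Define
\begin{gather*}
\hat{\mathcal D}_n(h)\equiv\frac1n\sum_{t=h+1}^n
\{g_t(\hat\theta_n)\hat\e_{t-h}+\hat\e_tg_{t-h}(\hat\theta_n)\},\qquad
\hat{\mathcal E}_{t,h}\equiv\hat\e_t\hat\e_{t-h}
-\hat{\mathcal D}_n(h)'\hat{\mathcal A}_nm_t(\hat\theta_n),\\
\hat\rho_n^{(dw)}(h)\equiv\frac1{n\hat\gamma_n(0)}\sum_{t=h+1}^n\varphi_t
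\Big\{\hat{\mathcal E}_{t,h}-\frac1n\sum_{s=h+1}^n\hat{\mathcal E}_{s,h}\Big\},
\qquad
\T_n^{(dw)}\equiv\sqrt n\max_{1\le h\le\Ln}|\hat\rho_n^{(dw)}(h)|.
\end{gather*}
From $M_n$ independent draws of the multipliers, the p-value is
$\hat p_n\equiv M_n^{-1}\sum_{i=1}^{M_n}I(\T_{n,i}^{(dw)}\ge\T_n)$. The test rejects
at level $\alpha$ when $\hat p_n<\alpha$.

The bootstrapped correlations have an expansion like that of Lemma \ref{lm:exp}.
Put
\[
\bar\varphi_h\equiv\frac1n\sum_{t=h+1}^n\varphi_t,\qquad
w_t^*(h)\equiv(\varphi_t-\bar\varphi_h)I(t>h),\qquad
S_n^*(h)\equiv\frac1{\sqrt n}\sum_{t=1}^nw_t^*(h)\e_t\e_{t-h}.
\]

\begin{lemma}\label{lm:expboot}
Under Assumptions \ref{as:dgp} and \ref{as:plug}, and with $b_n=o(n)$, there is
$\beta>0$ such that
$\max_{1\le h<n}h^\beta|\sqrt n\hat\gamma_n(0)\hat\rho_n^{(dw)}(h)-S_n^*(h)|=O_p(1)$.
\end{lemma}

The multipliers are Rademacher exactly when $\operatorname{Var}(\xi_1^2)=0$. Define a
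rate $\varrho_n$ and a random variable $\zeta$ by
\[
\begin{array}{lll}
\varrho_n\equiv(b_n/n)^{1/2},&\zeta\sim N(0,\operatorname{Var}(\xi_1^2)),
&\text{if }\operatorname{Var}(\xi_1^2)>0,\\[2pt]
\varrho_n\equiv b_n/n,&-\zeta\sim\chi_1^2,&\text{if }\operatorname{Var}(\xi_1^2)=0.
\end{array}
\]
The size of the test is governed by
\[
c_n\equiv\varrho_n\ln\Ln .
\]
For $0\le c<\infty$ let $F_c(x)\equiv E[\exp(-e^{c\zeta-x})]$. This is the
distribution function of $\mathcal G+c\zeta$ with independent summands. Let
$F_\infty(x)\equiv P(\zeta<0)$.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:dgp} and \ref{as:plug} hold. Let $\Ln\to\infty$ with
$\Ln\le n-1$, $1\le b_n=o(n)$, and $M_n\to\infty$ be arbitrary integer sequences.

\noindent a. Under $H_0$, if $c_n\to c\in[0,\infty]$ then
$\hat p_n\overset d\to1-F_c(\mathcal G)$. In particular, if $c_n\to0$ then
$P(\hat p_n<\alpha)\to\alpha$ for every $\alpha\in(0,1)$.

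\noindent b. Fix $\alpha\in(0,1/2)$. Under $H_0$, $P(\hat p_n<\alpha)\to\alpha$ if and
only if $c_n\to0$. If $c_n\to c\in(0,\infty]$, the limit of $P(\hat p_n<\alpha)$ is
strictly above $\alpha$ for Rademacher multipliers, and strictly below $\alpha$ for
all other multipliers.

\noindent c. Under $H_1$, $P(\hat p_n<\alpha)\to1$ for every $\alpha\in(0,1)$.
\end{theorem}

\begin{remark}
If $b_n=o(n/(\ln n)^2)$, every diverging lag sequence is valid. In particular the
bound $\Ln=O(\sqrt n/\ln n)$ is not needed. For any $b_n=o(n)$ and non-Rademacher
multipliers, the sequences with exact size are precisely those with
$\ln\Ln=o(\sqrt{n/b_n})$.
\end{remark}

\begin{remark}
For finite $c$ the limiting size is $1-F_0(F_c^{-1}(1-\alpha))$. For $c=\infty$ the
p-value tends to $0$ with Rademacher multipliers, and to $1/2$ otherwise. By passing
to subsequences, non-Rademacher multipliers give
$\limsup_nP(\hat p_n<\alpha)\le\alpha$ for $\alpha<1/2$, whatever $\Ln$ and $b_n$ in
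the theorem. Rademacher multipliers are exact over a wider range, but lose control
of the level outside it.
\end{remark}

\begin{remark}
We do not require $b_n\to\infty$. The ordinary wild bootstrap, $b_n=1$, is covered
even if $\e_t$ is not a martingale difference. It may misstate the variance at short
lags, but those lags do not attain the maximum in the limit. This effect sets in
only as $\ln\Ln$ grows, so it is not a reason to drop blocking in small samples.
\end{remark}

The sufficiency of $c_n\to0$ extends to weighted correlations.

\begin{corollary}\label{cor:w}
In the setting of Theorem \ref{th:main}, multiply both $\hat\rho_n(h)$ and
$\hat\rho_n^{(dw)}(h)$ by data-dependent weights $\hat\omega_n(h)$. Suppose that
$\max_{h\le\Ln}|\hat\omega_n(h)-\omega_n(h)|=o_p(1/\ln\Ln)$, where the $\omega_n(h)$
are non-random and lie in a fixed compact subset of $(0,\infty)$. If $c_n\to0$ and
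$\alpha\in(0,1)$, then $P(\hat p_n<\alpha)$ tends to $\alpha$ under $H_0$ and to $1$
under $H_1$.
\end{corollary}

\section{Conclusion}\label{sec:concl}

The conditions on the errors that \citet{HM} use for a fixed number of lags suffice
for all $n-1$ lags. Exact size places a single joint restriction on the maximum lag
and the block size. Its form depends only on whether the multipliers are Rademacher.
The results are first order limits on a logarithmic scale. Finite sample accuracy,
and exact conditions for portmanteau transforms, are not addressed here.

\appendix
\numberwithin{equation}{section}
\section{Appendix: Proofs}\label{app}

Write $E_t\equiv E[\,\cdot\,|\V_t]$. Assumption \ref{as:dgp} gives $a(1/2-2/r)>1/2$.
We can therefore fix $q\in(4,r)$, $p\in(2,3)$ and $\lambda\in(1/2,1)$ such that
\[
\lambda\le\lambda_0,\qquad a(1/p-2/q)\ge\lambda,\qquad
\nu\equiv(1/p-1/q)^{-1}\in(2,4).
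\]
Put $\varsigma\equiv(2\lambda-1)/4\in(0,1/4)$. Then $p<q/2$ and
\begin{equation}\label{rates}
\alpha_m^{1/p-2/q}\le Cm^{-\lambda},\qquad
\alpha_m\le\alpha_m^{1-2/q}\le Cm^{-2\lambda}.
\end{equation}

We use three known inequalities. First, let $X$ be a scalar, and let the strong
mixing coefficient between $\sigma(X)$ and a $\sigma$-field $\mathcal F$ be at most
$\bar\alpha$. By \citet[Lemma 2.1]{McLeish},
\begin{equation}\label{mix}
\|E[X|\mathcal F]-E[X]\|_{s}\le6\bar\alpha^{1/s-1/s'}\|X\|_{s'},\qquad
1\le s\le s'\le\infty .
\end{equation}
Since $1/\nu-1/q=1/p-2/q$, applying this to $\e_t^{(\lfloor m/2\rfloor)}$ gives
\begin{equation}\label{mixingale}
\|E_{t-m}\e_t\|_\nu+\|\e_t-E_{t+m}\e_t\|_\nu\le Cm^{-\lambda}.
\end{equation}

Second, suppose $\|E_{t-k}X_t\|_2+\|X_t-E_{t+k}X_t\|_2\le a_t(1+k)^{-\lambda'}$ for all
$k\ge0$ and some $\lambda'>1/2$. By \citet[Theorem 1.6]{McLeish},
\begin{equation}\label{mcleish}
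E\max_{k\le n}\Big(\sum_{t=1}^kX_t\Big)^2\le C\sum_{t=1}^na_t^2 .
\end{equation}

Third, martingale differences $D_s$ in $\mathbb R^J$ satisfy
\begin{equation}\label{mart}
\Big\|\sum_sD_s\Big\|_p\le
C(\ln2J)^2\Big\|\max_j\Big(\sum_sD_{sj}^2\Big)^{1/2}\Big\|_p .
\end{equation}
Indeed, give $\mathbb R^J$ the $l_Q$ norm with $Q=\max\{2,\ln J\}$, which is within a
factor $e$ of $|\cdot|$. Changing the signs of the $D_s$ multiplies the $L_Q$ norm of
their sum by at most $Q-1$ \citep{Burkholder}. In any Banach space, the corresponding
factor in $L_p$ is at most $100(p/Q+p'/Q')$ times the factor in $L_Q$, where primes
denote conjugate exponents \citep[Theorem 4.2.3]{HNVW}. Average over independent
signs and apply Hoeffding's inequality given the $D_s$. This proves (\ref{mart}), even
with the exponent $3/2$ on the logarithm.

For an interval $A$ of length $\ell$, put
$[W]_A\equiv(\ell^{-1}\sum_{t\in A}W_t^\nu)^{1/\nu}$. Let $z_t,z_t'$ be stationary, and
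let $1/s=1/s_1+1/s_2$ with $s_1,s_2\ge2$. The Cauchy--Schwarz inequality in $t$,
followed by the H\"older and Minkowski inequalities, gives
\begin{equation}\label{cs}
\Big\|\max_{0\le h\le\ell}\sum_{t\in A}W_t|z_tz'_{t-h}|\Big\|_s
\le2\ell[W]_A\|z_t\|_{s_1}\|z_t'\|_{s_2}.
\end{equation}
In particular, suppose we replace one or both factors of $\e_t\e_{t-h}$ by $\e^{(m)}$
in sums over $A$ with weights bounded by $W_t$. The maximal error over $h\le\ell$ then
has $L_p$ norm at most $C\ell m^{-\lambda}[W]_A$.

We begin with two vector versions of (\ref{mix}). The second is a variant of the
Hilbert space inequality in \citet{Dehling}.

\begin{lemma}\label{lm:vec}
Let $Y\in\mathbb R^J$ have mixing coefficient at most $\bar\alpha>0$ with $\mathcal F$,
and put $\bar Y\equiv E[Y|\mathcal F]-E[Y]$. Then, with $C$ independent of $J$:

\noindent a. $\|\bar Y\|_p\le C(J\bar\alpha)^{1/(2p)}\|Y\|_p
+C\bar\alpha^{1/p-2/q}\|Y\|_{q/2}$.

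\noindent b. $E|\bar Y|_2\le C\bar\alpha^{1-2/q}\,\|\,|Y|_2\|_{q/2}$.
\end{lemma}

\begin{proof}
\textbf{Claim (a).} Assume $\|Y\|_p>0$, and split $Y$ according to whether $|Y|$
exceeds $\tau\equiv\|Y\|_p(J\bar\alpha)^{-1/(2p)}$. For $YI(|Y|\le\tau)$, apply
(\ref{mix}) with $s'=\infty$ to each coordinate and add the $p$-th powers. This gives
$6\tau(J\bar\alpha)^{1/p}$. With $R\equiv|Y|I(|Y|>\tau)$, the other part contributes
at most
\[
\|E[R|\mathcal F]\|_p+E[R]\le2E[R]+6\bar\alpha^{1/p-2/q}\|Y\|_{q/2}.
\]
Finally, $E[R]\le\|Y\|_p^2/\tau$.

\textbf{Claim (b).} For fixed $x\in\mathbb R^J$, (\ref{mix}) gives
$E|x'\bar Y|\le6\bar\alpha^{1-2/q}\|x'Y\|_{q/2}$. Integrate over standard Gaussian $x$.
The left side becomes $(2/\pi)^{1/2}E|\bar Y|_2$. Jensen's inequality and Fubini's
theorem bound the right side as claimed.
\end{proof}

The next bound handles products whose second factor is known well in advance. It uses
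a dyadic form of the mixingale decomposition of \citet{McLeish}.

\begin{lemma}\label{lm:lin}
Let Assumption \ref{as:dgp} hold, let $A$ be an interval of length $\ell$, and let
$m\ge1$. For $j\le J$, let $c_{tj}$ be $\V_{t-m}$-measurable, and let $w_{tj}$ be
non-random with $|w_{tj}|\le W_t$. Put
$\Gamma\equiv\max_j(\ell^{-1}\sum_{t\in A}|c_{tj}|^q)^{1/q}$. Then
\[
\Big\|\max_j\Big|\sum_{t\in A}w_{tj}c_{tj}\e_t\Big|\Big\|_p
\le C[W]_A\|\Gamma\|_q\{\ell^{1/2}(\ln2J)^2+\ell m^{-\lambda}\}.
\]
\end{lemma}

\begin{proof}
Let $k$ run through the powers of two $1,2,\dots,k^*$ that do not exceed $m$. Put
$e_{t,k}\equiv E_{t+k}\e_t-E_{t-k}\e_t$, $e_{t,1/2}\equiv0$ and
$d_{t,k}\equiv e_{t,k}-e_{t,k/2}$. By (\ref{mixingale}),
$\|d_{t,k}\|_\nu\le Ck^{-\lambda}$ and $\|\e_t-e_{t,k^*}\|_\nu\le Cm^{-\lambda}$. By
H\"older's inequality, the remainder $\e_t-e_{t,k^*}$ accounts for the term
$\ell m^{-\lambda}$.

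The variable $c_{tj}d_{t,k}$ is $\V_{t+k}$-measurable and has mean zero given
$\V_{t-k}$. Cut $A$ into consecutive blocks of length $2k$, the last possibly shorter.
Let $D_{sj}$ be the sum of $w_{tj}c_{tj}d_{t,k}$ over block $s$. The odd-numbered $D_s$
are martingale differences, and so are the even-numbered ones. Since $2/q+2/\nu\le1$,
for every $j$,
\[
\sum_sD_{sj}^2\le2k\sum_{t\in A}W_t^2c_{tj}^2d_{t,k}^2
\le2k\ell\,\Gamma^2\Big(\frac1\ell\sum_{t\in A}W_t^\nu|d_{t,k}|^\nu\Big)^{2/\nu}.
\]
By (\ref{mart}) and H\"older's inequality, scale $k$ contributes at most
$C(\ln2J)^2\ell^{1/2}k^{1/2-\lambda}[W]_A\|\Gamma\|_q$. These bounds are summable over
dyadic $k$, because $\lambda>1/2$.
\end{proof}

The following lemma is the key moment bound. Its induction closes because a block of
length $m$ is asked to carry only $m$ lags, and $m\alpha_m$ is a negative power of $m$.

\begin{lemma}\label{lm:max}
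Let Assumption \ref{as:dgp} and $H_0$ hold, and let $\eta\in(0,1)$. For every interval
$A$ of length $\ell$ and all non-random $|w_{th}|\le W_t$,
\[
\Big\|\max_{1\le h\le\ell}\Big|\sum_{t\in A}w_{th}\e_t\e_{t-h}\Big|\Big\|_p
\le C_\eta\,\ell^{1/2+\eta}[W]_A .
\]
\end{lemma}

\begin{proof}
Let $\mu(\ell)$ be the least constant for which the left side is always at most
$\mu(\ell)\ell^{1/2}[W]_A$. It is finite by (\ref{cs}). For large $\ell$, put
$m\equiv\lceil\ell^{1-\delta}\rceil$ and $k\equiv\lceil\ell/m\rceil$. Here $\delta>0$ is
fixed and so small that
\begin{equation}\label{kchoice}
k^{1/2}\le Cm^{(2\lambda-1)/(2p)}\le Cm^{\lambda-1/2}.
\end{equation}
In particular $\ell m^{-\lambda}\le C\ell^{1/2}$.

For the lags $m<h\le\ell$, replace $\e_{t-h}$ by $\e_{t-h}^{(\lfloor m/2\rfloor)}$ using
(\ref{cs}). Then apply Lemma \ref{lm:lin} with $\lfloor m/2\rfloor$ in place of $m$. The
indices $t-h$ lie in one interval of length $2\ell$, so $\|\Gamma\|_q\le C$. These lags
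contribute at most $C(\ln\ell)^2\ell^{1/2}[W]_A$.

For the lags $h\le m$, cover $A$ by $k$ consecutive intervals $A_s=(t_s,t_s+m]$, with
$W_t=0$ outside $A$. By Jensen's inequality, $\sum_s[W]_{A_s}^i\le k[W]_A^i$ for $i=1,2$.
Put
\[
Y_s\equiv\Big[\sum_{t\in A_s}w_{th}\e_t\e_{t-h}\Big]_{h=1}^m,\qquad
\tilde Y_s\equiv E[Y_s|\V_{t_s-2m}^{t_s+2m}].
\]
Both have mean zero under $H_0$. The version of $Y_s$ built from $\e^{(m)}$ is
$\V_{t_s-2m}^{t_s+2m}$-measurable. Hence (\ref{cs}) and the conditional Jensen inequality
give
\[
\|Y_s-\tilde Y_s\|_p\le Cm^{1-\lambda}[W]_{A_s},\quad
\|\tilde Y_s\|_p\le\mu(m)m^{1/2}[W]_{A_s},\quad
\|\tilde Y_s\|_{q/2}\le Cm[W]_{A_s}.
\]
Lemma \ref{lm:vec}.a with $J=m$, together with (\ref{rates}) and (\ref{kchoice}), yields
\begin{align*}
\sum_s\big\{\|Y_s-\tilde Y_s\|_p+\|E_{t_s-3m}\tilde Y_s\|_p\big\}
&\le Ckm^{1/2}\{m^{-(2\lambda-1)/(2p)}\mu(m)+m^{1/2-\lambda}\}[W]_A\\
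&\le C\{\mu(m)+1\}\ell^{1/2}[W]_A .
\end{align*}
Along each residue class of $s$ modulo $5$, the vectors
$\tilde Y_s-E_{t_s-3m}\tilde Y_s$ are martingale differences. By (\ref{mart}) and
Minkowski's inequality, their total has $L_p$ norm at most
\[
C(\ln\ell)^2\Big(\sum_s\|\tilde Y_s\|_p^2\Big)^{1/2}
\le C(\ln\ell)^2\mu(m)\ell^{1/2}[W]_A .
\]

We have shown that $\mu(\ell)\le C(\ln\ell)^2\{1+\mu(\lceil\ell^{1-\delta}\rceil)\}$ for
large $\ell$. Suppose $\mu(m)\le C_\eta m^\eta$ for all $m<\ell$, with $C_\eta\ge1$. Then
$\mu(\ell)\le4C(\ln\ell)^2\ell^{-\delta\eta}C_\eta\ell^\eta$. This is at most
$C_\eta\ell^\eta$ once $\ell$ exceeds a threshold that does not depend on $C_\eta$. Choose
$C_\eta$ to cover the smaller $\ell$.
\end{proof}

We also need the covariances of products at long lags, and a law of large numbers that is
uniform over lags and weights.

\begin{lemma}\label{lm:cov}
Let Assumption \ref{as:dgp} and $H_0$ hold. For $h,h'\ge H\ge1$,
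\[
\sum_{k\in\mathbb Z}\big|E[\e_0\e_{-h}\e_k\e_{k-h'}]-I(k=0,h=h')\big|
+\sum_{k\in\mathbb Z}\big|E[\e_0\e_{-h}\e_k]\big|\le CH^{-\varsigma}.
\]
\end{lemma}

\begin{proof}
Let $z_t$ be $\e_t$ or $\e_t\e_{t-h}$. We claim that, uniformly in $h\ge1$,
\begin{equation}\label{prodmix}
\|E_{t-5m}z_t\|_2+\|z_t-E_{t+m}z_t\|_2\le Cm^{-\lambda}.
\end{equation}
For $\e_t$ this follows from (\ref{mixingale}). The product is within $Cm^{-\lambda}$ in
$L_2$ of $\tilde z_t\equiv\e_t^{(m)}\e_{t-h}^{(m)}$, which is $\V_{t+m}$-measurable. If
$h\ge3m$, then
$\|E_{t-2m}\tilde z_t\|_2\le\|E_{t-2m}\e_t^{(m)}\|_\nu\|\e_t\|_q\le Cm^{-\lambda}$. If
$h<3m$, then $\tilde z_t$ is $\V_{t-4m}^\infty$-measurable with mean $O(m^{-\lambda})$, and
(\ref{mix}) applies with $(s,s')=(2,q/2)$. This proves (\ref{prodmix}).

Thus $z_0$ is the orthogonal sum of the $(E_i-E_{i-1})z_0$, $i\in\mathbb Z$. Their $L_2$
norms $\pi_i$ satisfy $\sum_{|i|>m}\pi_i^2\le Cm^{-2\lambda}$. The Cauchy--Schwarz
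inequality on dyadic ranges gives $\sum_i\pi_i\le C$ and
$\sum_{|i|>m}\pi_i\le Cm^{1/2-\lambda}$. For two such processes,
$|E[z_0z_k']|\le\sum_i\pi_i\pi'_{i-k}$. So the sums in the lemma are bounded, and their
parts over $|k|>\sqrt H$ are $O(H^{-\varsigma})$.

Now let $H\ge64$ and $|k|\le\sqrt H$. The sets $\{0,k\}$ and $\{-h,k-h'\}$ are at distance
at least $3H/4$. Approximate each factor by $\e^{(m)}$ with $m=\lfloor H/4\rfloor$ and use
(\ref{mix}). The covariance of $\e_0\e_k$ with $\e_{-h}\e_{k-h'}$, or with $\e_{-h}$, is
then $O(H^{-\lambda})$. The products of the means are $I(k=0,h=h')$ and $0$. These $k$
therefore contribute $O(H^{1/2-\lambda})$.
\end{proof}

\begin{lemma}\label{lm:lln}
Let Assumption \ref{as:dgp} hold. Take at most $4n^2$ indices $j$, with arbitrary lags
$0\le h_j<n$ and weights satisfying (\ref{weights}). For stationary $z_t,z_t'$ put
\[
\mathcal M_n\equiv E\max_j\Big|\frac1n\sum_{t=1}^nw_{tj}
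\big(z_tz'_{t-h_j}-E[z_tz'_{t-h_j}]\big)\Big|.
\]
a. Let $k\equiv\lceil\sqrt n\rceil$. If $w_{tj},z_t,z_t'$ are bounded by one (the processes
may depend on $n$), then
$\mathcal M_n\le C\{\|z_t-z_t^{(k)}\|_1+\|z_t'-z_t'^{(k)}\|_1+n^{-\varsigma}\}$.

\noindent b. Let one of $z_t,z_t'$ be $\e_t$. Let the other be $\e_t$ or, under Assumption
\ref{as:plug}, a coordinate of $g_t$. Then $\mathcal M_n\le Cn^{-\beta}$.
\end{lemma}

\begin{proof}
\textbf{Claim (a).} At the stated cost, replace $z_t,z_t'$ by $z_t^{(k)},z_t'^{(k)}$, and
drop the superscripts. Let $X_{tj}$ be any uniformly bounded $\V_{t+k}$-measurable variables.
Splitting $t$ into residue classes modulo $7k$ and using (\ref{mart}), we get
\begin{equation}\label{classes}
E\max_j\Big|\frac1n\sum_tX_{tj}\Big|\le Cn^{-1/4}(\ln n)^2
+\max_tE\max_j|E_{t-6k}X_{tj}| .
\end{equation}
For the indices with $h_j<4k$, apply this to the weighted centered products. There are at most
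$4k$ distinct lags, so by (\ref{mix}) the last term is at most
$Ck\alpha_k\le Cn^{-\varsigma}$. For $h=h_j\ge4k$, write the centered product as
\[
(z_t-E[z_t])z'_{t-h}+(z'_{t-h}-E[z'_t])E[z_t]-\operatorname{Cov}(z_t,z'_{t-h}).
\]
For the first summand, $|E_{t-6k}X_{tj}|\le E_{t-6k}|E_{t-2k}z_t-E[z_t]|$. This bound is free of
$j$ and has mean $O(\alpha_k)$. For the second, use $t-h_j$ as the time index in
(\ref{classes}). The last term there is again $O(\alpha_k)$. The covariance is also
$O(\alpha_k)$.

\textbf{Claim (b).} One process is in $L_r$ and the other is in $L_2$, the latter by Assumption
\ref{as:plug}.a in the case of $g_t$. Clip the weights and both processes to $[-\tau,\tau]$. Put
$\vartheta\equiv3/4+1/r<1$. H\"older's inequality with exponents
$(4\vartheta,2\vartheta,r\vartheta)$ shows that clipping costs $O(\tau^{1-1/\vartheta})$,
uniformly in $j$. Clipping is $1$-Lipschitz, so it at most doubles the $L_1$ approximation
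errors. By (a), the clipped part is $O(\tau^3n^{-\beta})$. Take $\tau$ to be a small power of
$n$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemmas \ref{lm:exp} and \ref{lm:expboot}}]
Let $w_t(h)$ be either $I(t>h)$ or $w_t^*(h)$. Both are bounded by
$W_t\equiv1+|\varphi_t|+n^{-1}\sum_s|\varphi_s|$. Since $n/b_n\to\infty$, the law of large
numbers shows that (\ref{weights}) holds for a fixed $C_0$ with probability tending to one. We
condition on multipliers for which it holds. Then $\max_tW_t\le Cn^{1/4}$. For Lemma
\ref{lm:exp} alone one may take $W_t=1$.

Let $Q_t$ be one plus the sum of the suprema in Assumption \ref{as:plug}.a. Then
$|\hat\theta_n-\theta_0|\max_{t\le n}Q_t=o_p(1)$. So with probability tending to one,
$|\e_t(\theta)|\le2|\e_t|+1$ for all $t\le n$ and all $\theta$ between $\theta_0$ and
$\hat\theta_n$. Differentiating twice, the Hessian of $\e_t(\theta)$ is there bounded by
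$C(1+|\e_t|)Q_t^2$, which is integrable. Write
$e_t\equiv\hat\e_t-\e_t=-(\hat\theta_n-\theta_0)'g_t+r_t$. Taylor's theorem gives
\begin{equation}\label{taylor}
\sum_t|r_t|=O_p(1),\qquad\sum_te_t^2=O_p(1),\qquad
\sum_t|g_t(\hat\theta_n)-g_t|=O_p(\sqrt n).
\end{equation}
Also $\max_{t\le n}|\e_t|=O_p(n^{1/r})$. Hence, uniformly in $h$,
\[
\frac1{\sqrt n}\sum_tw_t(h)(\hat\e_t\hat\e_{t-h}-\e_t\e_{t-h})
=-\sqrt n(\hat\theta_n-\theta_0)'\frac1n\sum_tw_t(h)(g_t\e_{t-h}+\e_tg_{t-h})
+O_p(n^{1/r-1/4}).
\]
Put $\mathcal D(h)\equiv E[g_t\e_{t-h}+\e_tg_{t-h}]$. By Lemma \ref{lm:lln}.b, the right side is
uniformly $O_p(1)(|\mathcal D(h)|+n^{-\beta})$.

Interpolation between $L_1$ and $L_2$ gives $\|g_t-g_t^{(k)}\|_{4/3}\le Ck^{-\iota/2}$.
Approximate both factors in $\mathcal D(h)$ with $k=\lfloor h/3\rfloor$, and use (\ref{mix}) and
$E[\e_t]=0$. This gives $|\mathcal D(h)|\le Ch^{-\beta}$. The claim on $\hat\gamma_n(0)$ follows
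from (\ref{taylor}) and Lemma \ref{lm:lln}.b at lag zero. Lemma \ref{lm:exp} is proved.

For Lemma \ref{lm:expboot}, note that
$\sqrt n\hat\gamma_n(0)\hat\rho_n^{(dw)}(h)=n^{-1/2}\sum_tw_t^*(h)\hat{\mathcal E}_{t,h}$. It
remains to treat the correction term in $\hat{\mathcal E}_{t,h}$. By (\ref{taylor}) and Lemma
\ref{lm:lln}.b, $\hat{\mathcal D}_n(h)=(1-h/n)\mathcal D(h)+O_p(n^{-\beta})$ uniformly in $h$. So
it suffices to show that $\max_h|n^{-1/2}\sum_tw_t^*(h)m_t(\hat\theta_n)|=O_p(1)$. By the mean
value theorem, replacing $m_t(\hat\theta_n)$ by $m_t$ costs $O_p(1)$. By Assumption
\ref{as:plug}.b and (\ref{mix}), inequality (\ref{mcleish}) applies to the coordinates of
$\varphi_tm_t$ and of $m_t$, with $a_t=CW_t$. Since $\max_h|\bar\varphi_h|\le C$, the claim
follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lm:gauss}}]
We may assume that $n$ is large. Fix $\kappa\in(0,\varsigma)$ with
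$(1-4\kappa)\lambda\ge1/2+\kappa$. Put
\[
m\equiv\lceil n^{1-4\kappa}\rceil,\quad B\equiv\lceil n^{1-\kappa}\rceil,\quad
N\equiv\lceil n/B\rceil\asymp n^\kappa,\quad\tau\equiv H^\eta,\quad
\chi_n\equiv n^{2p\eta}N^{1-p/2}.
\]
Then $n^{1/2}m^{-\lambda}\le n^{-\kappa}$ and $m\ge\sqrt n$. Fix $\eta\in(0,\varsigma)$ so small
that
\[
n^{\eta-\kappa/4},\qquad n^{2\eta}\chi_n,\qquad n^{6\eta+\kappa-\varsigma}
\]
are of the order of negative powers of $n$. Call a quantity \emph{negligible} if it is at most
$C(\ln L)^2H^{-\beta}$ for some $\beta>0$. Negative powers of $n$ and of $\tau$ are negligible,
and so is $\tau H^{-\varsigma}$. Note that $\tau\le n^\eta$.

Set the weights and $W_t$ to zero for $t>n$. Let $t_s\equiv sB$. For $1\le s\le N$, split
$A_s\equiv(t_{s-1},t_s]$ into a gap $(t_{s-1},t_{s-1}+3m]$ and the remaining interval
$A_s^\circ$. Let $\mathcal R$ be the union of the gaps. It has $O(n^{1-3\kappa})$ points. Define
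\[
\mathcal F_s\equiv\V_{t_s+m},\qquad\mathcal H_s\equiv\V_{t_{s-1}+2m}^{t_s+m}.
\]
The mixing coefficient between $\mathcal F_{s-1}$ and $\mathcal H_s$ is at most $\alpha_m$.

\medskip\noindent\textbf{Step 1 (removing the gaps).}
Discard from $S_j$ the terms with $t\in\mathcal R$ or $t-h_j\in\mathcal R$. We show that the
discarded vector has negligible $L_p$ norm.

If $h_j\le3m$, the discarded $t$ lie in the disjoint intervals
$A_s'\equiv(t_{s-1},t_{s-1}+6m]$. These satisfy $\sum_s[W]_{A_s'}^4\le Cn/m$. Lemma \ref{lm:max}
and H\"older's inequality give the bound
\[
Cn^{-1/2}m^{1/2+\eta}\sum_s[W]_{A_s'}\le Cn^\eta N^{3/4}(m/n)^{1/4}\le Cn^{\eta-\kappa/4}.
\]
If $h_j>3m$, replace $\e_{t-h_j}$ by $\e_{t-h_j}^{(m)}$. By (\ref{cs}) this costs $Cn^{-\kappa}$.
Then apply Lemma \ref{lm:lin} on $[1,n]$. For the terms with $t\in\mathcal R$, H\"older's
inequality gives $[WI(\cdot\in\mathcal R)]_{[1,n]}\le Cn^{-3\kappa(1/\nu-1/4)}$. For the other
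discarded terms, $t-h_j\in\mathcal R$, and so $\|\Gamma\|_q\le Cn^{-3\kappa/q}$. Both
contributions are negligible.

\medskip\noindent\textbf{Step 2 (block variables).}
A retained term has $t\in A_s^\circ$ for some $s$. Call it inner if $t-h_j\in A_s^\circ$.
Otherwise $t-h_j\le t_{s-1}$ and $h_j>3m$, and we call it outer. Let $w^{in}_{tj}$ and
$w^{out}_{tj}$ be the weights restricted to the two kinds of terms.

Let $\bar\e_t$ be $\e_t^{(m)}$ clipped to $[-\tau,\tau]$, so that
$\|\e_t^{(m)}-\bar\e_t\|_q\le C\tau^{1-r/q}$. In the outer terms, replace $\e_{t-h_j}$ by
$\bar\e_{t-h_j}$. By (\ref{cs}) and Lemma \ref{lm:lin} on $[1,n]$, the cost in $L_p$ is at most
$Cn^{-\kappa}+C(\ln L)^2\tau^{1-r/q}$, which is negligible. What is left of $S$ is
$\sum_sX_s^0$, where
\[
X_{sj}^0\equiv Y_{sj}+\sum_{t\in A_s^\circ}v_{tj}\e_t,\qquad
Y_{sj}\equiv\frac1{\sqrt n}\sum_{t\in A_s^\circ}w_{tj}^{in}\e_t\e_{t-h_j},\qquad
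v_{tj}\equiv\frac{w_{tj}^{out}\bar\e_{t-h_j}}{\sqrt n}.
\]
For $t\in A_s^\circ$, the coefficient $v_{tj}$ is $\mathcal F_{s-1}$-measurable and
$|v_{tj}|\le\tau W_t/\sqrt n$. Put $Y_s^\flat\equiv Y_sI(|Y_s|\le1)$ and
\[
\tilde Y_s\equiv E[Y_s^\flat|\mathcal H_s]-E[Y_s^\flat],\qquad
X_{sj}\equiv\tilde Y_{sj}+\sum_{t\in A_s^\circ}v_{tj}\e_t^{(m)}.
\]
Then $X_s$ is $\mathcal F_s$-measurable, and
\[
|X_s-X_s^0|\le R_s\equiv|Y_s-\tilde Y_s|
+\frac\tau{\sqrt n}\sum_{t\in A_s^\circ}W_t|\e_t-\e_t^{(m)}| .
\]

Apply Lemma \ref{lm:max} on $A_s$ to the inner terms, and Lemma \ref{lm:lin} on $A_s$ with
$\Gamma\le\tau$ to the outer terms. Since $B^{1/2}m^{-\lambda}\le1$, we obtain
$\|Y_s\|_p+\|X_s\|_p\le Cn^{2\eta}N^{-1/2}[W]_{A_s}$. As $\sum_s[W]_{A_s}^4\le CN$, this gives
\begin{equation}\label{lyap}
\sum_s\big(E|Y_s|^p+E|X_s|^p\big)\le C\chi_n .
\end{equation}
Next, $E[Y_s]=0$, so with $Y_s^\sharp\equiv Y_s-Y_s^\flat$,
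\[
Y_s-\tilde Y_s=(Y_s-E[Y_s|\mathcal H_s])+(E[Y_s^\sharp|\mathcal H_s]-E[Y_s^\sharp]).
\]
By (\ref{cs}), $\sum_s\|Y_s-E[Y_s|\mathcal H_s]\|_p\le Cn^{-\kappa}$. Also
$|Y_s^\sharp|^i\le|Y_s|^p$ for $i=1,2$. Hence
\begin{equation}\label{Rs}
\sum_s\big(E[R_s]+E[R_s^2]\big)\le C(\tau^2n^{-\kappa}+\chi_n).
\end{equation}
In particular, $E|S-\sum_sX_s|$ is negligible.

\medskip\noindent\textbf{Step 3 (removing the conditioning).}
Stack $\tilde Y_s$ and $[\e_t^{(m)}]_{t\in A_s^\circ}$ into a vector $U_s$. It has mean zero, is
$\mathcal H_s$-measurable, and has at most $3n$ entries. Since $|\tilde Y_s|\le2$, we have
$\|\,|U_s|_2^2\|_{q/2}\le Cn$. Moreover $X_{sj}=V_{sj}'U_s$, where $V_{sj}$ is
$\mathcal F_{s-1}$-measurable and $|V_{sj}|_2\le C\tau$.

Apply Lemma \ref{lm:vec}.b to $U_s$ and to $U_sU_s'$, noting that $|U_sU_s'|_2=|U_s|_2^2$. This
gives
\begin{equation}\label{cond}
E\big|E[X_s|\mathcal F_{s-1}]\big|
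+E\max_{j,k}\big|E[X_{sj}X_{sk}|\mathcal F_{s-1}]-V_{sj}'E[U_sU_s']V_{sk}\big|
\le C\tau^2n\alpha_m^{1-2/q}.
\end{equation}
By (\ref{rates}), the right side is at most $C\tau^2n^{-2\kappa}$. Its sum over $s$ is negligible.

\medskip\noindent\textbf{Step 4 (identifying the covariance).}
Let $\Sigma_s$ have entries $I(h_j=h_k)n^{-1}\sum_{t\in A_s}w_{tj}w_{tk}$. We claim that
\begin{equation}\label{covneg}
\sum_sE\big|E[X_sX_s'|\mathcal F_{s-1}]-\Sigma_s\big|\quad\text{is negligible.}
\end{equation}
The quantity $V_{sj}'E[U_sU_s']V_{sk}$ is $E[X_{sj}X_{sk}]$ computed with the coefficients $v$ held
fixed. Put $a_s^2\equiv n^{-1}\sum_{t\in A_s}W_t^2$, so that $\sum_sa_s^2\le C$. For any fixed
$|v_{tj}|\le\tau W_t/\sqrt n$, Lemma \ref{lm:cov} and $H_0$ give
\[
E[X_{sj}^0X_{sk}^0]=\frac{I(h_j=h_k)}n\sum_{t\in A_s^\circ}w_{tj}^{in}w_{tk}^{in}
+\sum_{t\in A_s^\circ}v_{tj}v_{tk}+O(\tau H^{-\varsigma}a_s^2),
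\]
uniformly in $j,k$ and $v$. In particular $\|X^0_{sj}\|_2\le C\tau a_s$. Passing from $X^0$ to $X$
changes the left side by at most $C\tau a_s\|R_s\|_2+\|R_s\|_2^2$. By the Cauchy--Schwarz inequality
and (\ref{Rs}), these errors have a negligible sum over $s$.

Now consider
$\sum_tv_{tj}v_{tk}=n^{-1}\sum_tw_{tj}^{out}w_{tk}^{out}\bar\e_{t-h_j}\bar\e_{t-h_k}$ with the actual
random coefficients. We replace $\bar\e_{t-h_j}\bar\e_{t-h_k}$ first by its mean, and then by
$I(h_j=h_k)$. The costs below are for the expected maximum over $(j,k)$, summed over $s$.

In the first replacement, the terms with $W_t>\tau^2$ cost at most
$2\tau^2n^{-1}\sum_tW_t^2I(W_t>\tau^2)\le C\tau^{-2}$. For the other terms, use Lemma \ref{lm:lln}.a
with $z_t=z_t'=\bar\e_t/\tau$. The indices are the pairs $(j,k)$ with $h_j\le h_k$, the time index is
$t-h_j$, the lag is $h_k-h_j$, and the weights are divided by $\tau^4$. Since $m\ge\sqrt n$, the
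approximation errors in that lemma are $O(n^{-\lambda/2})$. The cost is therefore at most
$CN\tau^6n^{-\varsigma}$. The second replacement costs
$C\|\bar\e_t-\e_t\|_2\le C(m^{-\lambda}+\tau^{-1})$.

When $h_j=h_k$, each $t$ is classified in the same way for $j$ and for $k$. We have thus arrived at
$\Sigma_s$ without its discarded terms. For each lag at most $6m$ points of $A_s$ are discarded.
Restoring them costs at most
\[
\frac1n\sum_s\Big(6m\sum_{t\in A_s}W_t^4\Big)^{1/2}\le C(mN/n)^{1/2}.
\]
All of these costs are negligible. With (\ref{cond}), this proves (\ref{covneg}).

\medskip\noindent\textbf{Step 5 (Lindeberg replacement).}
Put $\varpi\equiv2\ln(4L)/\delta$. The smooth maximum
$\varpi^{-1}\ln\sum_{j,\pm}\exp\{\varpi(\pm x_j-u_j)\}$ exceeds $\max_j(|x_j|-u_j)$ by an amount in
$[0,\delta/2]$. For $i=1,2,3$, the absolute values of its partial derivatives of order $i$ sum to at
most $C\varpi^{i-1}$. Compose it with a smooth step that falls from $1$ to $0$ on $[\delta/2,\delta]$.
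The resulting function $\Psi$ satisfies
\[
I(|x_j|\le u_j\ \forall j)\le\Psi(x)\le I(|x_j|\le u_j+\delta\ \forall j).
\]
For each of the orders $1,2,3$, its absolute partial derivatives sum to at most
$\Lambda\equiv C\delta^{-3}(\ln L)^2$. Its second order Taylor remainder at an increment $x$ is therefore
at most $\Lambda\min\{|x|^2,|x|^3\}\le\Lambda|x|^p$.

Let $G_s\sim N(0,\Sigma_s)$ be independent of each other and of everything else. Then $\sum_sG_s$ has the
law of $Z$. Also $\|G_s\|_p\le C(\ln n)^{1/2}a_s$, so $\sum_sE|G_s|^p\le C\chi_n$. Exchange $X_s$ for
$G_s$ one block at a time, expanding $\Psi$ around $\sum_{i<s}X_i+\sum_{i>s}G_i$. This gives
\[
\Big|E\Psi\Big(\sum_sX_s\Big)-E\Psi(Z)\Big|\le\Lambda\sum_s
E\Big\{\big|E[X_s|\mathcal F_{s-1}]\big|+\big|E[X_sX_s'|\mathcal F_{s-1}]-\Sigma_s\big|
+|X_s|^p+|G_s|^p\Big\}.
\]
The sum is negligible by (\ref{lyap}), (\ref{cond}) and (\ref{covneg}). Together with Step 2, we get
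$|E\Psi(S)-E\Psi(Z)|\le C\Lambda(\ln L)^2H^{-\beta}$. Both inequalities of the lemma follow.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems \ref{th:gumbel} and \ref{th:main}}]
Write $L\equiv\Ln$, $K\equiv n/b_n$ and $\delta_n\equiv(\ln n)^{-1/2}+K^{-1/4}$. Take two independent
draws of the multipliers, indexed by $i=1,2$. Given the multipliers, let $Z_i(h)$ be the Gaussian
variables of Lemma \ref{lm:gauss} for the weights $w^*_{i,t}(h)$, now defined for all $1\le h\le L$. They
are independent across $h$.

\medskip\noindent\textbf{Step 1 (the multipliers).}
The variance of $Z_i(h)$ is $1-h/n+\Delta_i(h)$, where
\[
\Delta_i(h)\equiv\frac1n\sum_{t>h}(\varphi_{i,t}^2-1)-(1+h/n)\bar\varphi_{i,h}^2,\qquad0\le h<n.
\]
The covariance of $Z_1(h)$ and $Z_2(h)$ is
$n^{-1}\sum_{t>h}\varphi_{1,t}\varphi_{2,t}-(1+h/n)\bar\varphi_{1,h}\bar\varphi_{2,h}$.

For iid $\psi_s$ with mean zero and finite variance, and any sequence $\delta\in(0,1]$, Kolmogorov's
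inequality gives
\[
\max_{h\le\delta n}\Big|\frac1n\sum_{t\le h}\psi_{\lceil t/b_n\rceil}\Big|
=O_p\big(K^{-1}(\delta K+1)^{1/2}\big).
\]
Apply this to $\xi_{i,s}$, $\xi_{i,s}^2-1$ and $\xi_{1,s}\xi_{2,s}$, with $\delta=1$ and with
$\delta=\delta_n$. The covariances are then uniformly $O_p(K^{-1/2})$. The first sum in $\Delta_i(h)$
vanishes for Rademacher multipliers. So for either type of multiplier, using the central limit theorem for
the last statement,
\begin{equation}\label{Delta}
\max_h|\Delta_i(h)|=O_p(\varrho_n),\qquad
\max_{h\le\delta_nn}|\Delta_i(h)-\Delta_i(0)|=o_p(\varrho_n),\qquad
\Delta_i(0)/\varrho_n\overset d\to\zeta .
\end{equation}
We have $P(\zeta=0)=0$. Hence there are $\eta_n\to0$ and sets $\Omega_n$ of multipliers, with probability
tending to one, on which (\ref{weights}) holds jointly for both draws, the covariances are at most
$\delta_n$ in absolute value, and
\begin{equation}\label{good}
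\max_h|\Delta_i(h)|\le\delta_n/2,\qquad
\max_{h\le\delta_nn}|\Delta_i(h)-\Delta_i(0)|\le\eta_n|\Delta_i(0)| .
\end{equation}

\noindent\textbf{Step 2 (reduction to Gaussian variables).}
Let $H_0$ hold, and condition on multipliers in $\Omega_n$. Let $\beta\le1$ be valid in Lemmas
\ref{lm:exp}, \ref{lm:gauss} and \ref{lm:expboot}. Put $h_1\equiv\lceil(\ln L)^{1/2}\rceil$ and
$h_2\equiv\lceil(\ln L)^{8/\beta}\rceil$.

By Lemma \ref{lm:cov} the $S^*_{n,i}(h)$ have bounded variances. Their maximum modulus over $h\le h_1$ is
therefore $O_p(h_1^{1/2})$. By Lemma \ref{lm:gauss} on $[h_1,h_2]$ with $\delta=1$, the maximum over that
range is $O_p((\ln h_2)^{1/2})$. So by Lemma \ref{lm:expboot}, the lags $h\le h_2$ contribute
$o_p(\sqrt{\ln L})$ to the bootstrap maxima. The same is true for the $Z_i(h)$.

On $[h_2,L]$, the error in Lemma \ref{lm:expboot} is $o_p(1/\ln L)$. Lemma \ref{lm:gauss} with
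$\delta=1/\ln L$ has error $O(1/\ln L)$. Let $u=[u_h]$ be non-random thresholds with
$u_h\asymp\sqrt{\ln L}$ uniformly in $h$. Write $\mathcal Q_n(u)$ for the probability, given the multipliers,
that $|Z_i(h)|\le u_h$ for $i=1,2$ and all $h\le L$. Since $\hat\gamma_n(0)=1+O_p(n^{-\beta})$, we obtain
\begin{equation}\label{sandwich}
E\mathcal Q_n\Big(u-\frac2{\ln L}\Big)-o(1)\le
P\big(\sqrt n|\hat\rho^{(dw)}_{n,i}(h)|\le u_h\ \forall i,h\big)
\le E\mathcal Q_n\Big(u+\frac2{\ln L}\Big)+o(1).
\end{equation}
The same argument applies to a single draw. With weights $I(t>h)$ and Lemma \ref{lm:exp}, it applies to
$\hat\rho_n(h)$, for which $\Delta\equiv0$.

\medskip\noindent\textbf{Step 3 (Gaussian exceedances).}
Put $L_e\equiv\sum_{h=1}^LL^{-h/n}$. Since $\ln(L)/n\to0$, for $\vartheta\to1$ and uniformly in $k\ge1$,
\begin{equation}\label{geom}
\sum_{h=1}^kL^{-\vartheta h/n}\sim\frac n{\ln L}\big(1-L^{-k/n}\big).
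\end{equation}
Thus $L_e\asymp\min\{L,n/\ln L\}$ and $d_n\sim\ln L$. Fix $x$, and take a common threshold $u>0$ with
$u^2/2=d_n+x+o(1)$. The shifts in (\ref{sandwich}) preserve this form.

Take any sequence of multipliers in $\Omega_n$. Pass to a subsequence on which
$\Delta_i(0)\ln L\to z_i\in[-\infty,\infty]$. We show that
\begin{equation}\label{poisson}
\sum_{h\le L}P(|Z_i(h)|>u)\to e^{z_i-x}.
\end{equation}
Lags $h>\delta_nn$ occur only when $L>\delta_nn$. In that case $\ln L\sim\ln n$ and $L_e\sim n/\ln n$. By
(\ref{good}) their variances are at most $1-\delta_n/2$. Their total contribution is at most
\[
2n\exp\{-(1+\delta_n/2)u^2/2\}\le C(\ln n)^{3/2}\exp\{-\sqrt{\ln n}/4\}\to0 .
\]
For $h\le\delta_nn$ and finite $z_i$, the variance is uniformly $1-h/n+(z_i+o(1))/\ln L$. Mills' ratio gives,
uniformly in such $h$,
\[
P(|Z_i(h)|>u)=(1+o(1))\,e^{z_i-x}\,L^{-(1+o(1))h/n}/L_e .
\]
Sum over $h\le\min\{L,\delta_nn\}$ with (\ref{geom}), and note that $L^{-\delta_n}\to0$ when $L>\delta_nn$.
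This proves (\ref{poisson}) for finite $z_i$. Infinite $z_i$ follow by comparison with finite ones, using
(\ref{good}) and the monotonicity of the tail in the variance.

If both $|Z_1(h)|$ and $|Z_2(h)|$ exceed $u$, then one of $|Z_1(h)\pm Z_2(h)|$ exceeds $2u$. These have
variance at most $2+o(1)$, so that event has probability at most $L^{-2+o(1)}$. The individual exceedance
probabilities tend to zero uniformly. By independence across lags,
$\mathcal Q_n(u)\to\exp(-e^{z_1-x}-e^{z_2-x})$. The sequence of multipliers was arbitrary. Hence
\begin{equation}\label{Qn}
\mathcal Q_n(u)-\prod_{i=1}^2\exp\big(-e^{\Delta_i(0)\ln L-x}\big)\to0
\quad\text{uniformly on }\Omega_n,
\end{equation}
and likewise for one draw. The same computation with $\Delta\equiv0$ gives
$P(\T_n^2/2-d_n\le x)\to F_0(x)$. This proves Theorem \ref{th:gumbel}.

\medskip\noindent\textbf{Claim (a).}
Let $F_n^*$ be the distribution function of $(\T_n^{(dw)})^2/2-d_n$ given the data. The two draws are
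independent given the data. So $E[F_n^*(x)^2]$ is the probability in (\ref{sandwich}) with
$u_h=\{2(d_n+x)\}^{1/2}$. Since $\Delta_i(0)\ln L=c_n\Delta_i(0)/\varrho_n$, (\ref{Delta}) and (\ref{Qn}) give
\[
E[F_n^*(x)]\to F_c(x),\qquad E[F_n^*(x)^2]\to F_c(x)^2 .
\]
This includes the case $c=\infty$. Hence $F_n^*(x)\overset p\to F_c(x)$. By monotonicity of $F_n^*$ and
continuity of $F_c$, the convergence is uniform on compact sets. The simulation error in $\hat p_n$ is
$O_p(M_n^{-1/2})$. By Theorem \ref{th:gumbel},
\[
\hat p_n=1-F_c(\T_n^2/2-d_n)+o_p(1)\overset d\to1-F_c(\mathcal G).
\]
For $c=0$ the limit is uniform on $[0,1]$.

\medskip\noindent\textbf{Claim (b).}
All arguments above hold along subsequences, so it suffices to prove the strict inequalities. For $c=\infty$
the p-value tends to $0$ or to $1/2$, and they are immediate.

For $0<c<\infty$, $F_c$ is continuous and strictly increasing, and the limiting size is
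$1-F_0(F_c^{-1}(1-\alpha))$. Put $\mu\equiv-\ln(1-\alpha)<\ln2$. The limiting size is above or below $\alpha$
according as
\[
F_c(F_0^{-1}(1-\alpha))=E[\exp(-\mu e^{c\zeta})]
\]
is above or below $e^{-\mu}$. For Rademacher multipliers $\zeta<0$ almost surely, so it is above.

Otherwise $\zeta$ is symmetric, and the expectation equals $E[\psi(c|\zeta|)]/2$, where
$\psi(y)\equiv\exp(-\mu e^y)+\exp(-\mu e^{-y})$. The derivative $\psi'(y)$ has the sign of $\mu\sinh y-y$. Since
$\mu<1$, $\psi$ first decreases and then increases on $(0,\infty)$. Moreover $\psi(\infty)=1<2e^{-\mu}=\psi(0)$.
Thus $\psi(y)<\psi(0)$ for all $y>0$, and the expectation is below $e^{-\mu}$.

\medskip\noindent\textbf{Claim (c).}
Lemmas \ref{lm:exp}, \ref{lm:expboot} and \ref{lm:lln} do not use $H_0$. If $E[\e_t\e_{t-h_0}]\ne0$, they give
$\T_n/\sqrt n\ge|E[\e_t\e_{t-h_0}]|+o_p(1)$. Since $n^{-1}\sum_tw_t^*(h)=(h/n)\bar\varphi_h$, they also give
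\[
\hat\rho_n^{(dw)}(h)=(h/n)\bar\varphi_hE[\e_t\e_{t-h}]+o_p(1)=o_p(1)
\]
uniformly in $h$. Hence $E[\hat p_n]=P(\T_n^{(dw)}\ge\T_n)\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:w}}]
Consistency follows as in Claim (c). Let $H_0$ hold, and let $\Phi$ be the standard normal distribution
function. Put $s_h^2\equiv\omega_n(h)^2(1-h/n)$. Choose $u_n$ so that the numbers
$\pi_h\equiv2\{1-\Phi(u_n/s_h)\}$, $h\le L$, sum to one. All $s_h$ are bounded, and those with $h\le L/2$ are
bounded away from zero. Hence $u_n\asymp\sqrt{\ln L}$.

Use (\ref{sandwich}) with thresholds $u_n(1+x/\ln L)^{1/2}/\omega_n(h)$. The shifts in (\ref{sandwich}), and the
replacement of $\hat\omega_n$ by $\omega_n$, change $x$ by $o_p(1)$. Since $c_n\to0$, (\ref{Delta}) lets us
assume that $\max_h|\Delta_i(h)|=o(1/\ln L)$ on $\Omega_n$.

For a small fixed $\varepsilon>0$, the lags $h>(1-\varepsilon)n$ have total exceedance probability $o(1)$, and
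their $\pi_h$ sum to $o(1)$. For the other lags, $\vartheta_h\equiv u_n^2/(2s_h^2\ln L)$ stays in a compact subset
of $(0,\infty)$. By Mills' ratio, the exceedance probability at such a lag is
$\pi_he^{-\vartheta_hx}(1+o(1))$, uniformly, for both the original and the bootstrap statistic. A joint
exceedance by two draws has probability at most $L^{-2\vartheta_h+o(1)}=o(\pi_h)$.

Consider the measure with mass $\pi_h$ at $\vartheta_h$ for these lags. Every subsequence has a further
subsequence along which it converges weakly to a probability law $\Pi$ with compact support in $(0,\infty)$. Along
it, the argument for Claim (a) applies with both $F_0$ and $F_c$ replaced by the continuous distribution function
$\exp\{-\int e^{-\vartheta x}\,\Pi(d\vartheta)\}$. The p-value is therefore asymptotically uniform.
\end{proof}

\end{document}
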